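# Innovation Based Extended Least Squares without Monitoring: A Consistency Theorem for First-Order Noise Models and Counterexamples for Every Higher Order

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The extended least squares algorithm for ARMAX models replaces the unmeasured noise by residuals or by innovations. Under a positive real condition and sufficient excitation, the residual based version is known to be consistent for arbitrary feedback. We ask whether the same holds for the innovation based version when the stability of its predictor is not monitored. For first-order noise models we prove that it does, assuming bounded conditional noise variance, polylogarithmic excitation and asymptotic negligibility of single regressors. For every higher order it does not. We construct two-input systems that satisfy the positive real condition, together with an initial condition and a bounded, persistently exciting feedback, for which the estimates have no limit with probability arbitrarily close to one. A single-input open-loop example, with an unbounded input of bounded average power, shows that negligibility cannot be dropped even at order one.**

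Keywords: Identification, extended least squares, innovations, convergence properties, positive real condition.

## I. INTRODUCTION

A recursive algorithm for an ARMAX model must substitute something for the past noise. It can use the residuals, computed after the parameter update, or the innovations, computed before it. Ding and Chen [1] studied both choices for the stochastic gradient algorithm, without high-order noise moments, and gave a consistency theorem for each under a positive real condition. The excitation needed by the innovation based gradient algorithm was recently weakened in [2]. For the extended least squares (ELS) algorithm, which goes back to [3], [4], the corresponding theory has a gap:

> Global convergence is known for the residual based ELS algorithm. For the innovation based ELS algorithm, the general results assume that the estimated noise polynomial is kept stable, for example by monitoring and projection.

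Ljung [5] obtained the condition that $1/D(z)-1/2$ be strictly positive real by the differential equation method, which needs such an assumption; see also [6]. Solo [7] removed the monitoring by using residuals. Lai and Wei [8] and Chen and Guo [9] extended his theorem to weak excitation under arbitrary feedback. For unmonitored recursions with innovations, the results known to us concern low-order time series without inputs [10], [11]. The classical counterexamples [12] violate the positive real condition. They cannot separate the two versions, which have the same averaged differential equation.

The goal of this paper is to decide whether the theory of [7]–[9] extends to innovations. For multi-input systems with bounded, persistently exciting data and arbitrary feedback, it extends exactly when the noise model has order one. At higher orders the algorithm can generate bursts of innovations, and these can increase the error energy faster than the information matrix. Averaging does not detect this effect.

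Section II gives the model and assumptions. Section III proves consistency for first-order noise models. Section IV constructs the bounded counterexamples, which use two inputs and a designed feedback. Section V gives a single-input open-loop example, and Section VI concludes.

## II. THE PROBLEM FORMULATION

Consider the ARMAX system with a disturbance,

$$A(z)y(t)=B^{\mathrm T}(z)u(t-1)+D(z)v(t)+f,\qquad D(z)=1+d_1z^{-1}+\cdots+d_{n_d}z^{-n_d},$$

where $y(t)$ is scalar, $u(t)$ may be a vector, and $z^{-1}$ is the backward shift. Let $x(t)$ collect the past outputs and inputs in the model, and the constant 1 if $f$ is estimated. Then

$$y(t)=\varphi_0^{\mathrm T}(t)\theta+v(t),\qquad \varphi_0(t)=[x^{\mathrm T}(t),v(t-1),\dots,v(t-n_d)]^{\mathrm T}.\tag{1}$$

All signals are adapted to a filtration $\{\mathscr F_t\}$, so any causal feedback is allowed. The innovation based ELS algorithm is

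$$\begin{aligned}
\hat\theta(t)&=\hat\theta(t-1)+S^{-1}(t)\varphi(t)e(t),\\
S(t)&=S(t-1)+\varphi(t)\varphi^{\mathrm T}(t),\\
\varphi(t)&=[x^{\mathrm T}(t),e(t-1),\dots,e(t-n_d)]^{\mathrm T},\\
e(t)&=y(t)-\varphi^{\mathrm T}(t)\hat\theta(t-1).
\end{aligned}\tag{2}$$

Its initial condition is a deterministic pair $\hat\theta(0)$, $S(0)>0$. We set $v(t)=e(t)=0$ for $t\le0$. The residual based version puts past values of $y(t)-\varphi^{\mathrm T}(t)\hat\theta(t)$ in the regressor instead.

Time is written as a subscript in the proofs. The $j$th component of a vector $a$ is $a^{(j)}$, and $\iota_j$ is the $j$th coordinate vector. Let $S^0(t)=S(0)+\sum_{i\le t}\varphi_0(i)\varphi_0^{\mathrm T}(i)$, with extreme eigenvalues $\lambda_{\min}(t)$ and $\lambda_{\max}(t)$. Define

$$h(t)=\varphi^{\mathrm T}(t)S^{-1}(t-1)\varphi(t),\qquad h^0(t)=\varphi_0^{\mathrm T}(t)[S^0(t-1)]^{-1}\varphi_0(t),\qquad w(t)=e(t)-v(t).$$

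These three quantities are $\mathscr F_{t-1}$ measurable. We use the following conditions.

(A1) $\mathrm E[v(t)|\mathscr F_{t-1}]=0$ and $\mathrm E[v^2(t)|\mathscr F_{t-1}]\le\sigma^2<\infty$, a.s.

(A2) $1/D(z)-1/2$ is strictly positive real. Equivalently, $\gamma_D:=\max_{|z|=1}|1-D(z)|<1$.

(A3) $\lambda_{\min}(t)\to\infty$ and $[\ln\lambda_{\max}(t)]^{c_0}=O(\lambda_{\min}(t))$ for some $c_0>1$, a.s.

(A4) $h^0(t)\to0$, a.s.

Under (A1)–(A3) the residual based algorithm is strongly consistent for every $n_d$ [9, Ch. 4]. We use this fact only for comparison. Condition (A4) says that a single regressor is negligible against the accumulated information. By persistent excitation we mean

$$0<\liminf_{t\to\infty}\frac{\lambda_{\min}(t)}t\le\limsup_{t\to\infty}\frac{\lambda_{\max}(t)}t<\infty,\quad\text{a.s.}\tag{PE}$$

It implies (A3). It also implies (A4) when $\|\varphi_0(t)\|^2=o(t)$, in particular for bounded signals.

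## III. FIRST-ORDER NOISE MODELS

We use the Robbins–Siegmund theorem [13]. Let $X_t\ge0$ be adapted, let $a_t,b_t,c_t\ge0$ be $\mathscr F_{t-1}$ measurable, and suppose that

$$\mathrm E[X_t|\mathscr F_{t-1}]\le(1+a_t)X_{t-1}+b_t-c_t,\qquad \sum_t(a_t+b_t)<\infty,\quad\text{a.s.}$$

Then $X_t$ has a finite limit and $\sum_tc_t<\infty$, a.s.

The first lemma records standard least squares identities.

**Lemma 1:** For any fixed vector $\vartheta$, let $\eta_t=y_t-\varphi_t^{\mathrm T}\vartheta$, $\tilde\theta_t=\vartheta-\hat\theta_t$ and $V_t=\tilde\theta_t^{\mathrm T}S_t\tilde\theta_t$. Then $\det S_t=(1+h_t)\det S_{t-1}$ and

$$S_t\tilde\theta_t=S_{t-1}\tilde\theta_{t-1}-\varphi_t\eta_t,\qquad V_t=V_{t-1}+\eta_t^2-\frac{e_t^2}{1+h_t}.\tag{3}$$

**Proof** The first claim is the matrix determinant lemma. For (3), substitute $\tilde\theta_t=\tilde\theta_{t-1}-S_t^{-1}\varphi_te_t$, and use $e_t=\eta_t+\varphi_t^{\mathrm T}\tilde\theta_{t-1}$ and $\varphi_t^{\mathrm T}S_t^{-1}\varphi_t=h_t/(1+h_t)$. □

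In the rest of this section $\vartheta=\theta$, so $\eta_t=v_t+[1-D(z)]w_t$. Fix $\rho\in(\gamma_D^2,1)$ and define

$$Z_t=\sum_{i\le t}w_i^2,\qquad W_t=V_t+\rho Z_t-\sum_{i\le t}\big([1-D(z)]w_i\big)^2,\qquad \pi_t=\max\{1,\rho(1+h_t)\}.$$

The next lemma follows the Lyapunov argument of [7]–[9]. The factor $\pi_t$ is the cost of using innovations.

**Lemma 2:** Assume (A1)–(A3), with any $n_d$. Then $W_t\ge V_t+(\rho-\gamma_D^2)Z_t$ and

$$\mathrm E[W_t|\mathscr F_{t-1}]\le\pi_t\Big[W_{t-1}+\frac{\sigma^2h_t}{1+h_t}\Big].\tag{4}$$

Almost surely on the event $\{h_t\to0\}$, for every $c>1$,

$$\|\hat\theta(t)-\theta\|^2=O\Big(\frac{[\ln\lambda_{\max}(t)]^c}{\lambda_{\min}(t)}\Big),\qquad \sum_{i\le t}[e(i)-v(i)]^2=O([\ln\lambda_{\max}(t)]^c).\tag{5}$$

**Proof** The filter $1-D(z)$ is strictly causal. By Parseval's identity, the sum subtracted in $W_t$ is therefore at most $\gamma_D^2Z_{t-1}$. This gives the lower bound, and also $W_t\ge\rho w_t^2$. Hence

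$$W_t\le\pi_t\big[W_t-\rho w_t^2+w_t^2/(1+h_t)\big].$$

Taking conditional expectations and using (3) gives (4).

Let $\ell_t=1+\ln(\det S_t/\det S_0)$. Since $h_t/(1+h_t)\le\ell_t-\ell_{t-1}$ and $\sum_t(\ell_t-\ell_{t-1})/\ell_t^c<\infty$, the Robbins–Siegmund theorem shows that $W_t/(\pi_1\cdots\pi_t\,\ell_t^c)$ is bounded.

If $h_t\to0$, then $\pi_t=1$ eventually, so $V_t+Z_t=O(\ell_t^c)$. Also $\ell_t=O(\ln[\lambda_{\max}(t)+Z_t])$. Thus $V_t+Z_t=O([\ln\lambda_{\max}(t)]^c)$. Taking $c<c_0$ shows that $Z_t=o(\lambda_{\min}(t))$. The inequality $S_t\ge\frac12S_t^0-n_dZ_tI$ now gives (5). □

**Theorem 1:** For the system (1) with $n_d=1$, assume (A1)–(A4), where (A2) means $|d_1|<1$. Then, from every initial condition, the algorithm (2) satisfies (5) a.s. In particular, $\hat\theta(t)\to\theta$ a.s.

**Proof** It suffices to show that $h_t\to0$. Let

$$R_t=\min_a\,[a^{\mathrm T},1]\,S_t\,[a^{\mathrm T},1]^{\mathrm T}$$

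be the Schur complement of the $x$-block of $S_t$, and define $R_t^0$ from $S_t^0$ in the same way. Both are nondecreasing and $\mathscr F_{t-1}$ measurable. The matrices $S_t$ and $S^0_t$ have the same $x$-block. Write $1+h_t^x$ for the ratio of its determinants at times $t$ and $t-1$. Then

$$1+h_t=(1+h_t^x)\frac{R_t}{R_{t-1}},\qquad 1+h_t^0=(1+h_t^x)\frac{R_t^0}{R_{t-1}^0}.\tag{6}$$

Thus $0\le h_t^x\le h_t^0\to0$ and $R_t^0/R_{t-1}^0\to1$. The triangle inequality gives

$$\big|\sqrt{R_t}-\sqrt{R_t^0}\big|\le\sqrt{Z_t}.\tag{7}$$

Put $Y_t=W_t/R_t$. By (7), there is a constant $C$ with

$$\lambda_{\min}(t)\le R_t^0\le CR_t(1+Y_t).\tag{8}$$

From (6) and (8),

$$\frac{h_t}{(1+h_t)R_{t-1}}\le\frac{h_t^x+1-R_{t-1}/R_t}{R_{t-1}}\le\frac{Ch_t^0(1+Y_{t-1})}{\lambda_{\min}(t-1)}+\frac1{R_{t-1}}-\frac1{R_t}.$$

The series $\sum_th_t^0/\lambda_{\min}(t-1)$ converges. Indeed, let $\ell_t^0=1+\ln(\det S_t^0/\det S_0)$. By (A3) and (A4), the terms are $O((\ell_t^0-\ell_{t-1}^0)/(\ell_t^0)^{c_0})$.

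Dividing (4) by $R_t$ therefore gives

$$\mathrm E[Y_t|\mathscr F_{t-1}]\le\mu_t[(1+a_t)Y_{t-1}+b_t],\qquad \mu_t=\max\{R_{t-1}/R_t,\ \rho(1+h_t^x)\},$$

where $a_t,b_t\ge0$ are $\mathscr F_{t-1}$ measurable and summable. Eventually $\mu_t\le1$. Write

$$\mu_t(1+a_t)=1+[\mu_ta_t+(\mu_t-1)^+]-(1-\mu_t)^+.$$

The Robbins–Siegmund theorem shows that $Y_t$ converges and that $\sum_t(1-\mu_t)^+Y_{t-1}<\infty$.

By (8), $R_t\to\infty$. Hence $\sum_t(1-R_{t-1}/R_t)=\infty$, and so $\sum_t(1-\mu_t)^+=\infty$. The limit of $Y_t$ must then be zero. Consequently $Z_t=o(R_t)$, and (7) gives $R_t/R_t^0\to1$. It follows that $R_t/R_{t-1}\to1$, and (6) gives $h_t\to0$. □

## IV. HIGHER-ORDER NOISE MODELS

Let $q=n_d\ge2$. The counterexample repeats a cycle on geometrically growing time scales. The input slowly steers the estimate to a point where the predictor is slightly unstable. The innovations then burst, although the input and output remain bounded. The burst multiplies the error energy by a larger factor than the information, and this surplus allows the cycle to be repeated.

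We first construct the cycle for a two-parameter recursion. For a control $s_t\in\mathbb R^2$ and $\gamma\in(0,1)$, consider

$$\begin{aligned}
\bar w_t&=\gamma w_{t-1}+g_{t-1}^{\mathrm T}s_t,& w_t&=\bar w_t+\Delta_t,\\
Q_t&=Q_{t-1}+s_ts_t^{\mathrm T},& g_t&=g_{t-1}-Q_t^{-1}s_t\bar w_t.
\end{aligned}\tag{9}$$

The perturbation is arbitrary, subject to

$$|\Delta_t|\le\varepsilon\Big(1+\|s_t\|+\sum_{j=1}^q|w_{t-j}|\Big).\tag{10}$$

A control is *causal* if $s_t$ depends only on the trajectory up to time $t-1$. For a small $\delta>0$, put

$$T=\begin{bmatrix}\delta&0\\1&-1\end{bmatrix},\qquad \xi_t=\begin{bmatrix}w_{t-1}\\w_{t-2}\end{bmatrix}-T^{-1}s_t,\qquad g_*=\frac1{25}\begin{bmatrix}24\\18\end{bmatrix},\qquad\Lambda=1+2\delta.$$

Note that $\|g_*\|^2=1.44$. The plant input will be bounded whenever $\xi_t$ is. We call the state *ready at level $n$* if $\|Q/n-I\|\le\delta^2$, $\|g-g_*\|\le\delta^2$, and the last $q$ values of $|w|$ are at most 1.

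**Lemma 3:** Let $\delta$ be sufficiently small and let $1-\gamma,\ \varepsilon,\ 1/n\le\delta^3$. From a state ready at level $n$, there is a causal control lasting $O(n/\delta)$ steps during which

$$\|g_t\|=O(1),\qquad\|\xi_t\|=O(1/\delta),\qquad\sum\|s_t\|^2=O(n/\delta),\qquad\max w_t^2\ge n.$$

At its end, the last $q$ values of $|w|$ are at most 2, $g=[-24/25,18/25]^{\mathrm T}+O(\delta)$, and

$$Q\le(1+1.98\delta)nI,\qquad g^{\mathrm T}Qg\ge(1.44+2.96\delta)n.\tag{11}$$

The implied constants depend only on $q$.

**Proof** In the first $q$ steps, choose $s_t$ parallel to $g_{t-1}$ so that $\bar w$ takes the values $2(1+24\delta/7)^j$, $j=1,\dots,q$. These controls are $O(1)$, and they change $Q/n$ and $g$ by $O(1/n)$. Then keep $\xi_t=0$, stopping at the first time that $w_t<1$.

For this second stage write

$$g_t=[p_t,1-r_t]^{\mathrm T},\qquad X_t=\frac{w_t^2}n,\qquad m_t=\frac{w_t-w_{t-1}}{\delta w_t}.$$

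Then $s_{t+1}=\delta w_t[1,m_t]^{\mathrm T}$. Introduce a clock that starts at zero and obeys $\tau_{t+1}=\tau_t+\delta X_t$. We compare $(p_t,r_t,X_t)$ with the solution of

$$p'=-1,\qquad r'=p/r,\qquad X'=2p/r$$

starting at $(24/25,7/25,0)$. This solution is

$$p=\tfrac{24}{25}-\tau,\qquad r=\sqrt{1-p^2},\qquad X=2\big(r-\tfrac7{25}\big).\tag{12}$$

It is regular on $[0,1.93]$, where $0.24\le r\le1$.

Suppose that so far $w_t\ge1$, $\tau_t\le1.93$, $|m_t|\le10$, and $(p_t,r_t,X_t)$ is within $0.01$ of (12) at $\tau_t$. Since

$$Q_{t+1}-Q_t=n\delta(\tau_{t+1}-\tau_t)[1,m_t]^{\mathrm T}[1,m_t],\tag{13}$$

we have $Q_t/n=I+O(\delta)$. The last $q$ values of $w$ are $w_t(1+O(\delta))$, so $\Delta_{t+1}=O(\delta^3w_t)$. Hence

$$\frac{w_{t+1}}{w_t}=1+\delta[p_t+(1-r_t)m_t]+O(\delta^3),\qquad m_{t+1}=p_t+(1-r_t)m_t+O(\delta).$$

Here $|1-r_t|\le0.77$, and $p_t/r_t$ changes by $O(\delta)$ per step. Initially $m_t=24/7+O(\delta)$. Therefore $m_t=p_t/r_t+O(\delta)$ throughout, and (9) gives

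$$(p,r,X)_{t+1}-(p,r,X)_t=(\tau_{t+1}-\tau_t)\big[(-1,\ p_t/r_t,\ 2p_t/r_t)+O(\delta)\big].$$

This is an Euler scheme with steps of size $O(\delta)$. By the discrete Gronwall inequality it stays within $O(\delta)$ of (12). For small $\delta$, the bounds assumed on $m_t$ and $(p_t,r_t,X_t)$ thus persist.

The function $X$ in (12) crosses zero transversally at $\tau=1.92$. Since $X_t\ge0$, the clock cannot pass $1.92+O(\delta)$. It advances by at least $\delta/n$ per step, so the stage ends within $2n/\delta$ steps. It cannot end while $p_t\ge1/2$, because $w_t$ is then increasing. At the end $X_t<1/n$, so the final clock value is $1.92+O(\delta)$. Also $\sum w_t^2=O(n/\delta)$ and $\max X_t=1.44+O(\delta)$. This proves everything except (11).

The sums in (13) are Riemann sums, with $m=p/\sqrt{1-p^2}$ and $|p|\le24/25$. Thus, at the end,

$$Q/n=I+\delta\,\mathrm{diag}\big(\tfrac{48}{25},\ 2\ln7-\tfrac{48}{25}\big)+O(\delta^2),\qquad 2\ln7-\tfrac{48}{25}=1.9718\ldots$$

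Put $U_t=g_t^{\mathrm T}Q_tg_t$ and $\bar h_t=s_t^{\mathrm T}Q_{t-1}^{-1}s_t$. The identity (3), applied to (9), reads

$$U_t-U_{t-1}=(\gamma^2w_{t-1}^2-\bar w_t^2)+\frac{\bar h_t\bar w_t^2}{1+\bar h_t}.$$

The terms in parentheses telescope up to small errors, and their sum is $O(1)+O(\delta^3)\sum w_t^2=O(\delta^2n)$. Moreover, $\bar h_{t+1}=\delta^2X_t(1+m_t^2)(1+O(\delta))$. Hence, at the end,

$$\frac Un=1.44+\delta\int_{-24/25}^{24/25}\frac{2(\sqrt{1-p^2}-7/25)}{1-p^2}\,dp+O(\delta^2).$$

The integral equals $4\arcsin\frac{24}{25}-\frac{28}{25}\ln7=2.9685\ldots$, which proves (11). □

Since $1.98<2<2.96/1.44$, the information grows by less than the factor $\Lambda$ and the energy by more. The next lemma uses this to close the cycle.

**Lemma 4:** There are $\delta>0$, $\gamma\in(0,1)$, $\varepsilon_*\in(0,(1-\gamma)/(2q)]$, $n_*$ and $C$ with the following property. For $\varepsilon\le\varepsilon_*$ and $n\ge n_*$, a causal control takes any state ready at level $n$ to one ready at level $\Lambda n$, in at most $Cn$ steps. This cycle contains the burst of Lemma 3 and satisfies

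$$\|g_t\|+\|\xi_t\|\le C,\qquad\sum\|s_t\|^2\le Cn,\qquad\sum\xi_t\xi_t^{\mathrm T}\ge(n/C)I.\tag{14}$$

A ready state stays ready while $s_t=0$.

**Proof** Fix $\delta$ as in Lemma 3, require $1-\gamma\le\delta^3$, and begin with the burst.

*Step 1: Slow moves.* A plus or minus move with vector $a$ consists of $\lceil n\rceil$ steps with $s_t=(\pm1)^ta$. Fix $\gamma$ and a bound on $\|a\|$. While $\|g_t\|\le3$, the sequence $w_t$ is bounded, because $\gamma+q\varepsilon\le(1+\gamma)/2$. So $g_t$ changes by $O(1/n)$ per step. At the $j$th step of the move,

$$\bar w_t=k_\pm\,g_{t-1}^{\mathrm T}s_t+O(\varepsilon+1/n+\gamma^j),\qquad k_\pm=\frac1{1\mp\gamma}.$$

By Gronwall's inequality, $(Q_t/n,g_t)$ follows, with error $O(\varepsilon+1/n)$, the flow

$$\mathcal Q'=aa^{\mathrm T},\qquad g'=-k_\pm\mathcal Q^{-1}aa^{\mathrm T}g,\qquad0\le\tau\le1.\tag{15}$$

Along this flow,

$$(g^{\mathrm T}\mathcal Qg)'=(1-2k_\pm)(a^{\mathrm T}g)^2\le0.\tag{16}$$

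Thus $\|g\|\le2$ along any succession of such flows after the burst, and the bound $\|g_t\|\le3$ persists.

*Step 2: Steering the flow.* The constants in this step depend on $\delta$ but not on $\gamma$. By (11), we can write $\Lambda I-Q/n=a_1a_1^{\mathrm T}+a_2a_2^{\mathrm T}$ after the burst. Make minus moves with $a_1$ and $a_2$. Since $1-2k_-=O(1-\gamma)$, (11) and (16) show that the flow arrives at

$$\mathcal Q=\Lambda I,\qquad\Lambda\|g\|^2\ge1.44+2.9\delta.$$

As $\Lambda\|g_*\|^2=1.44+2.88\delta$, we have $\|g_*\|/\|g\|\le\rho_0$ for some $\rho_0<1$ depending only on $\delta$.

Choose $J\ge3$ with $\cos(\pi/J)>\rho_0^{1/J}$. Join $g^0=g$ to $g^J=g_*$ by points $g^j$ whose norms form a geometric progression and whose successive angles are at most $\pi/J$. Then $(g^{j-1}-g^j)^{\mathrm T}g^j$ is bounded below by a positive constant. If $o_j$ is the unit vector along $g^{j-1}-g^j$, it follows that

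$$g^j=g^{j-1}-(1-\mu_j)o_jo_j^{\mathrm T}g^{j-1},\qquad \mu_j=\frac{o_j^{\mathrm T}g^j}{o_j^{\mathrm T}g^{j-1}}\in(0,1),$$

with $\mu_j$ bounded away from zero. A plus move with $a=[(1-\gamma)\Lambda\ln(1/\mu_j)]^{1/2}o_j$ realizes this map up to $O(1-\gamma)$, and changes $\mathcal Q$ by $O(1-\gamma)$.

Now fix $\gamma$ so close to 1 that, after these $J$ moves, the flow is within $\delta^2/3$ of $(\Lambda I,g_*)$. By Step 1, the actual state is within a further $\delta^2/3$ when $\varepsilon_*$ and $1/n_*$ are small.

*Step 3: Excitation.* When $s_t=0$, both $g$ and $Q$ are frozen, and

$$|w_t|\le\gamma|w_{t-1}|+\varepsilon\Big(1+\sum_{j=1}^q|w_{t-j}|\Big).$$

So a ready state stays ready. For small $\varepsilon_*$, a fixed number $L$ of such idle steps brings the last $q$ values of $|w|$ below $1/4$ after any of the bounded controls used here.

Repeat the following block $\lceil\varrho n\rceil$ times: $L$ idle steps, $s=T\iota_1$, $L$ idle steps, $s=T\iota_2$. Finish with $L$ idle steps. In each block, the values of $\xi$ at the two nonzero controls form a matrix within $1/2$ of $-I$. The block therefore adds at least $I/4$ to $\sum\xi\xi^{\mathrm T}$. It changes $(Q/n,g)$ by $O(1/n)$, so a small fixed $\varrho>0$ keeps the total change below $\delta^2/3$.

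The final state is ready at level $\Lambda n$. After the burst, $s_t$ and $w_t$ are bounded and $O(n)$ steps are used, so (14) holds. □

**Theorem 2:** For every $n_d\ge2$ there are $\gamma\in(0,1)$ and $\kappa\in(0,1-\gamma)$ with the following property. Consider any system

$$y(t)=b^{\mathrm T}u(t-1)+D(z)v(t),\qquad b,u(t)\in\mathbb R^2,\qquad|d_1+\gamma|+|d_2|+\cdots+|d_{n_d}|\le\kappa,$$

where the $v(t)$ are independent and equal $\pm1$ with equal probabilities. For every $p_0<1$ there are an initial condition and a bounded causal feedback input such that:

1. (A1)–(A4) and (PE) hold;
2. with probability at least $p_0$, the estimate $\hat\theta(t)$ in (2) has no limit and $\limsup e^2(t)/t>0$.

**Proof** Take the constants of Lemma 4. Further constants may depend on them, but not on $\kappa$, $N$ or $t$. We choose $\kappa$ small and then $N\ge\max\{\kappa^{-2},n_*/\kappa\}$ large. Put $t^*=t+N$. Condition (A1) is clear, and (A2) holds because $\gamma_D\le\gamma+\kappa$.

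*Step 1: Coordinates.* Least squares is equivariant under an invertible linear change of the regressor. Replace $\varphi_t$ by $[\chi_t^{\mathrm T},s_t^{\mathrm T}]^{\mathrm T}$, where

$$\chi_t=[u_{t-1}^{\mathrm T},e_{t-3},\dots,e_{t-q}]^{\mathrm T}\in\mathbb R^q,\qquad s_t=T\big([e_{t-1},e_{t-2}]^{\mathrm T}-u_{t-1}\big).$$

Choosing $s_t$ causally is the same as choosing $u_{t-1}$, and

$$u_{t-1}=[v_{t-1},v_{t-2}]^{\mathrm T}+\xi_t.\tag{17}$$

Let $\vartheta=[b^{\mathrm T},-\gamma,0,\dots,0]^{\mathrm T}$ in Lemma 1. Then $\eta_t=v_t+\gamma w_{t-1}+\nu_t$ with $|\nu_t|\le\kappa$. In the new coordinates write

$$\vartheta-\hat\theta_t=\begin{bmatrix}\alpha_t\\\hat g_t\end{bmatrix},\qquad S_t=\begin{bmatrix}H_t&K_t\\K_t^{\mathrm T}&Q_t\end{bmatrix}.$$

Start from $\alpha_0=0$, $\hat g_0=g_*$, $H_0=NI$, $K_0=0$ and $Q_0=\kappa NI$. Then

$$w_t=\gamma w_{t-1}+\hat g_{t-1}^{\mathrm T}s_t+\alpha_{t-1}^{\mathrm T}\chi_t+\nu_t,\tag{18}$$

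$$H_t\alpha_t+K_t\hat g_t=-\sum_{i\le t}\chi_i\eta_i,\qquad K_t^{\mathrm T}\alpha_t+Q_t\hat g_t=Q_0g_*-\sum_{i\le t}s_i\eta_i.\tag{19}$$

Define $g_t=Q_t^{-1}(Q_0g_*-\gamma\sum_{i\le t}s_iw_{i-1})$. Then (9) holds exactly, with

$$\Delta_t=\alpha_{t-1}^{\mathrm T}\chi_t+(\hat g_{t-1}-g_{t-1})^{\mathrm T}s_t+\nu_t.\tag{20}$$

*Step 2: The feedback.* At time $t_k=\lceil N(\Lambda^k-1)\rceil$, $k\ge0$, start the cycle of Lemma 4 at level $n_k=\kappa N\Lambda^k$. Between cycles use $s_t=0$. For small $\kappa$ we have $Cn_k\le t_{k+1}-t_k$, so the cycles fit.

Follow this rule up to the first time $t_{\rm s}$ at which one of the bounds

$$\|\alpha_t\|+\|\hat g_t-g_t\|\le\sqrt\kappa,\tag{21}$$

$$\Big|\sum_{i\le t}\omega_iv_i\Big|\le\kappa^2t^*\tag{22}$$

fails. In (22), $\omega_i$ ranges over a finite list of predictable sequences: $w_i$, the components of $\chi_i$ and $s_i$, and $v_{i-l}$ and $v_{i-l}\alpha^{(r)}_{i-j}$ for $1\le j,l,r\le q$. Here $\alpha_i=0$ for $i\le0$. From time $t_{\rm s}$ on, let $u_t$ alternate between $\iota_1$ and $\iota_2$.

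For $t\le t_{\rm s}$, (20) and (21) give (10) with $\varepsilon=C\sqrt\kappa\le\varepsilon_*$. Lemma 4 applies, also to an unfinished cycle, since its control is causal. By (17), the input is bounded by a deterministic constant.

Write $\chi_i=\mathbf v_i+\zeta_i$ with $\mathbf v_i=[v_{i-1},\dots,v_{i-q}]^{\mathrm T}$. For $t\le t_{\rm s}$,

$$Q_t\ge\frac{\kappa t^*}CI,\qquad\sum_{i\le t}\big(\|s_i\|+\|s_i\|^2+w_i^2+\|\zeta_i\|^2\big)\le C\kappa t^*.\tag{23}$$

The bounds on $s_i$ follow by summing over the cycles. The bound on $w_i$ follows from (9), (10) and Minkowski's inequality. These imply the bound on $\zeta_i$.

Each sum in (22), stopped at $t_{\rm s}$, is thus a martingale with variance at most $Ct^*$. Apply Kolmogorov's inequality on the blocks $2^rN\le t^*<2^{r+1}N$. The probability that (22) fails at some finite $t\le t_{\rm s}$ is at most $C/(\kappa^4N)$. This is below $1-p_0$ for large $N$.

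*Step 3: The bound (21) cannot fail first.* Suppose that (22) holds up to a time $t\le t_{\rm s}$. The following estimates then hold at $t$ and at all earlier times. By (22) and (23),

$$H_t=t^*(I+O(\sqrt\kappa)),\qquad K_t=O(\kappa t^*).$$

The second equation in (19) gives

$$\|\hat g_t-g_t\|\le C(\|\alpha_t\|+\kappa).\tag{24}$$

The first then gives

$$H_t\alpha_t=-\gamma\sum_{i\le t}\mathbf v_iw_{i-1}+O\big(\kappa t^*(1+\|\alpha_t\|)\big).$$

By the Cauchy–Schwarz inequality, $\alpha_t=O(\sqrt\kappa)$. With $\Gamma_j(t)=\sum_{i\le t}v_{i-j}w_i$, we obtain

$$\alpha_t^{(j)}=-\gamma\,\Gamma_{j-1}(t-1)/t^*+O(\kappa),\qquad1\le j\le q.\tag{25}$$

Next multiply (18), at time $i$, by $v_{i-j}$ and sum. The terms containing $s_i$, $\zeta_i$ or $\nu_i$ contribute $O(\kappa t^*)$. So do the sums of $v_{i-j}v_{i-l}\alpha_{i-1}^{(l)}$ with $l\ne j$. To see this, note that $S_i\ge\kappa NI$, so that

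$$\sum_{i\le t}\|\alpha_i-\alpha_{i-1}\|\le\frac1{\kappa N}\sum_{i\le t}(\|\chi_i\|+\|s_i\|)|e_i|\le C\kappa t^*.$$

We may therefore replace $\alpha_{i-1}$ by $\alpha_{i-q-1}$ and then apply (22). Consequently,

$$|\Gamma_j(t)|\le|\Gamma_{j-1}(t-1)|+\sum_{i<t}|\alpha_i^{(j)}|+C\kappa t^*.\tag{26}$$

By (22), $\Gamma_0(t)=O(\kappa t^*)$. Using (25) and (26) alternately for $j=1,\dots,q$ gives $\alpha_t=O(\kappa)$. With (24),

$$\|\alpha_t\|+\|\hat g_t-g_t\|\le C\kappa<\sqrt\kappa.\tag{27}$$

Hence $P(t_{\rm s}=\infty)\ge p_0$.

*Step 4: Nonconvergence and excitation.* On $\{t_{\rm s}=\infty\}$, every cycle is completed. In each cycle, $\hat g^{(1)}$ passes from near $24/25$ to near $-24/25$, and $w_t^2$ reaches $n_k\ge\kappa t^*/C$. This proves the second assertion.

On the same event, (27) improves (10) to $\varepsilon=C\kappa$. Summing absolute values in (9) gives $\sum_{i\le t}|w_i|\le C\kappa t^*$, and hence $\sum_{i\le t}\|\xi_i\|\le C\kappa t^*$. For large $t$, using also (14) and (22),

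$$\sum_{i\le t}\xi_i\xi_i^{\mathrm T}\ge\frac{\kappa t}CI,\qquad\sum_{i\le t}\mathbf v_i\mathbf v_i^{\mathrm T}\ge\frac t2I,\qquad\Big\|\sum_{i\le t}\xi_i\mathbf v_i^{\mathrm T}\Big\|\le C\kappa t.$$

For small $\kappa$, the Gram matrix of $(\xi_i,\mathbf v_i)$ is therefore at least a positive multiple of $tI$. By (17), $\varphi_0(i)$ is a fixed invertible linear image of $(\xi_i,\mathbf v_i)$. It is also bounded, so (PE) holds.

On $\{t_{\rm s}<\infty\}$, (PE) follows from the strong law of large numbers. Finally, (PE) and boundedness imply (A3) and (A4). □

Theorems 1 and 2 give the following characterization.

**Corollary 1:** Fix $n_d\ge1$. Consider all multi-input systems and causal inputs for which (A1), (A2) and (PE) hold and $\varphi_0(t)$ is bounded. The algorithm (2) is strongly consistent on this whole class, from every initial condition, if and only if $n_d=1$.

## V. EXAMPLE

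We now show that (A4) cannot be deleted from Theorem 1, even in open loop and with arbitrarily weak noise correlation. Consider the single-input system

$$y(t)=b_1u(t-1)+b_2u(t-2)+b_3u(t-3)+v(t)+dv(t-1),\qquad0<|d|<1,\tag{28}$$

with the noise of Theorem 2.

**Theorem 3:** For every system (28) and every initial condition, there is a deterministic input such that (A1)–(A3) and (PE) hold, but the algorithm (2) satisfies $P(\hat\theta(t)\to\theta)=0$.

**Proof** The input consists of short pulses separated by zeros. Write $\beta=b-\hat b$ for the error in the input coefficients. Over one pulse we compare the algorithm with the linear recursion

$$w_i=-dw_{i-1}+x_i^{\mathrm T}\beta_{i-1},\quad G_i=G_{i-1}+x_ix_i^{\mathrm T},\quad\beta_i=\beta_{i-1}-G_i^{-1}x_i(w_i+v_i),\quad w_0=0.\tag{29}$$

Here $\beta_i$ minimizes $(\beta-\beta_0)^{\mathrm T}G_0(\beta-\beta_0)+\sum_{l\le i}(x_l^{\mathrm T}\beta-dw_{l-1}+v_l)^2$.

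*Step 1: An amplifying pulse.* For large $M$, the pulse $(1,M,0,0,M)$ produces the regressors

$$\iota_1,\quad M\iota_1+\iota_2,\quad M\iota_2+\iota_3,\quad M\iota_3,\quad M\iota_1,\quad M\iota_2,\quad M\iota_3.$$

Let $G_0\to0$ with condition number at most 4. The linear map $(\beta_0,v_1,\dots,v_7)\mapsto\beta_7$ stays bounded. In the limit, $\beta_1,\beta_2,\beta_3$ are the interpolants of the data nearest to $\beta_0$ in the $G_0$ metric. The convergence is uniform in the normalized matrix $G_0/\|G_0\|$.

We compute the limit when $\|\beta_0\|+|v_2|\le1$ and the other noise samples vanish. Put $a=d\beta_0^{(1)}-v_2$. Then

$$w_2=O(1),\qquad w_3=O(M),\qquad\beta_3=[0,\ a,\ dw_2-Ma]^{\mathrm T},\qquad w_4=-M^2a+O(M).$$

For $i\ge4$, the diagonal entries of $G_i$ are of order $M^2$ and the other entries are $O(M)$. This gives, in turn,

$$\beta_4=O(1),\qquad w_5=-dw_4+O(M),\qquad\beta_5^{(2)}=O(1),\qquad w_6=d^2w_4+O(M).$$

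Since $G_7=2M^2I+O(M)$, we obtain

$$\beta_7=-\tfrac12dM\,(d\beta_0^{(1)}-v_2)\,\mathbf a+O(1),\qquad\mathbf a=[1,-d,d^2]^{\mathrm T}.\tag{30}$$

*Step 2: Three mixing pulses.* Take $G_0=I$, zero noise, and one of the pulses $0$, $\varrho(1,1)$, $\varrho(1,0,1)$. The first component of the final $\beta$ is $l_i^{\mathrm T}\beta_0$, where, up to $O(\varrho^4)$,

$$l_0=\iota_1,\qquad l_1=\iota_1-\varrho^2[2-d,1,0]^{\mathrm T},\qquad l_2=\iota_1-\varrho^2[2+d^2,-d,1]^{\mathrm T}.$$

Fix a small $\varrho>0$. The $l_i$ are linearly independent, and each $l_i^{\mathrm T}\mathbf a$ is nonzero. So there is $c>0$ such that

$$\max_i|l_i^{\mathrm T}X|\ge c\|X\|\ \text{ for all }X,\qquad\min_i|l_i^{\mathrm T}\mathbf a|\ge2c\|\mathbf a\|.\tag{31}$$

*Step 3: The input.* Choose $M$ large, and then an integer $L$ large. At time $L^j$, $j\ge1$, start the amplifying pulse multiplied by $L^{j/2}$. At time $2L^j$, start mixing pulse $i_j$ multiplied by $\sqrt2ML^{j/2}$. For the moment, let the $i_j$ be independent, uniform on $\{0,1,2\}$, and independent of the noise.

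Let $G_t$ be the $x$-block of $S_t$. For large $j$, it equals $2M^2L^j[I+O(1/M+1/L)]$ at the end of the $j$th amplifying pulse. Since $\sum_{i\le t}\|x_i\|=O(\sqrt t)$, (PE) holds, and so does (A3). Conditions (A1) and (A2) are clear.

Let $X_j$ be the value of $ML^{j/2}\beta$ at the end of that pulse. Let $\bar X_{j+1}$ be the value predicted for $X_{j+1}$ from $X_j$ by applying (29) to the next two pulses. We claim that, on the event $\{\hat\theta(t)\to\theta\}$,

$$X_{j+1}=\bar X_{j+1}+o(1+\|X_j\|).\tag{32}$$

Let $k_t$ be the off-diagonal block of $S_t$. The exact equations are

$$w_t=-dw_{t-1}+x_t^{\mathrm T}\beta_{t-1}+(d-\hat d_{t-1})e_{t-1},$$

$$\beta_t=\beta_{t-1}-G_t^{-1}x_te_t+G_t^{-1}k_t(\hat d_t-\hat d_{t-1}).$$

Lemma 1 with $\vartheta=[b^{\mathrm T},0]^{\mathrm T}$ gives $G_t\beta_t-k_t\hat d_t=O(\sqrt t)$. As $\hat d_t\to d\ne0$, we get $G_t^{-1}k_t=O(\|\beta_t\|+t^{-1/2})$.

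Between pulses, $G_t$ and $k_t$ are constant, so the total change in $\beta$ is $o(\|\beta\|+t^{-1/2})$. There we also have $w_t=-\hat d_{t-1}w_{t-1}+o(1)$. Each gap has length of order $t$ and begins with $w=O(\sqrt t)$, so it ends with $w=o(1)$. Within the pulses there are boundedly many steps, and the scaled coefficients are bounded. This proves (32).

Steps 1 and 2 now give, on the same event and for large $j$,

$$X_{j+1}=-\tfrac12d^2M\sqrt L\,\big[(l_{i_j}^{\mathrm T}X_j)\mathbf a+E_j\big],\qquad\|E_j\|\le\epsilon\|X_j\|+C_0.\tag{33}$$

Here $C_0$ depends only on $d$ and $\varrho$, and $\epsilon$ can be made arbitrarily small by the choice of $M$ and then $L$.

*Step 4: Convergence is impossible.* Call $j$ *amplifying* if $\|X_j\|\ge K_0$ and $|l_{i_j}^{\mathrm T}X_j|\ge c\|X_j\|$. Fix $K_0$ large and $\epsilon$ small, depending only on $d$ and $\varrho$. By (31) and (33), if a large $j$ is amplifying, then so is $j+1$, whatever the value of $i_{j+1}$. Moreover, $\|X_{j+1}\|\ge2\sqrt L\|X_j\|$ for large $M$, so $\|\beta\|$ at least doubles.

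Convergence therefore permits only finitely many amplifying $j$. But $i_j$ is independent of the past that determines $X_j$. By (31) and the conditional Borel–Cantelli lemma, $\|X_j\|<K_0$ eventually, a.s. on the convergence event. By (32), $\|\bar X_{j+1}\|\le K_0+1$ eventually on that event.

On the other hand, $\bar X_{j+1}$ is affine in the noise samples within the two pulses. By (30), one of its coefficients has norm at least $|d|M^2/4$, which exceeds $K_0+1$ for large $M$. So $\|\bar X_{j+1}\|>K_0+1$ with conditional probability at least $1/2$, and this occurs infinitely often a.s.

The convergence event thus has probability zero. By Fubini's theorem, almost every fixed sequence $\{i_j\}$ gives the required deterministic input. □

The residual based algorithm is strongly consistent on the data of both Theorem 2 and Theorem 3, because (A1)–(A3) hold.

## VI. CONCLUSIONS

Residuals and innovations are not interchangeable in extended least squares. Under (A1)–(A4), the innovation based algorithm needs no monitoring when the noise model has order one. At every higher order, the positive real condition, bounded signals and persistent excitation together do not ensure its convergence.

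The bounded counterexamples use two inputs, a particular initial condition, a feedback designed with knowledge of the plant, and a noise polynomial near the boundary of (A2). For $n_d\ge2$, we have not settled the case of bounded single-input data, nor that of stationary open-loop data.
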